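# Learning Networks of Multivariate Hawkes Processes: The Optimal Observation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a network of linear Hawkes processes is the support of its excitation matrix. This paper determines how long a single trajectory must be observed to recover that graph. Consider $m$ stationary processes with bounded mean rates and baseline rates bounded away from zero. Each process has at most $k$ parents. Each nonzero exciting function is a sum of exponentials with unknown modes and has $L^2$ norm at least $\epsilon$. For $k\ge2$ and $m\ge\epsilon^{-2}$, we prove that an observation time of order

$$\min\{k,\epsilon^{-1}\}\,\epsilon^{-2}\log m$$

is necessary and sufficient. The upper bound is attained by an algorithm based on convex programming. It requires neither weak interactions, nor bounded out-degrees, nor an incoherence or eigenvalue condition. The same algorithm learns networks with nonparametric exciting functions in time $O(\log m)$. We also bound the directed information rate of an edge from above and below in terms of its exciting function.

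## 1 Introduction

Spike trains, trades, earthquakes and online posts are all recorded as streams of events, and one often wants to know which streams drive which. The number of streams can be very large, while only one recording of limited length is available.

The linear Hawkes process [13] is a standard model for such data. Etesami, Kiyavash, Zhang and Singhal [11] showed that its directed information graph (DIG) is the support of its excitation matrix; see [10] for the corresponding statement on Granger causality. They also proposed an algorithm that learns this support from the second-order statistics of one trajectory, when the exciting functions are sums of exponentials with unknown modes. Their analysis concerns exact moments and gives no bound on the observation time.

Finite-sample guarantees have been studied in several settings. Oracle inequalities for penalized least squares are proved in [12, 1] under conditions on a Gram matrix. Consistent selection of edges is proved in [5] under further conditions, including an almost sure bound on the intensities. That bound is removed in [3], for a spatial model, using tail estimates of order $\exp(-cT^{1/5})$. Mossel and Sridhar [17] recover the undirected graph of a sparse, possibly non-stationary network in time $\log^{100}m$.

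The closest result is due to Linkerhägner, Bortolasi, Baldassari, de Hoop and Dokmanić [16]. They prove that time of order $\log m$ is necessary and sufficient when the in-degree is fixed, all edges share one known exponential mode, and the interactions are sufficiently weak. Weakness is essential to their method, which needs every parent of a node to be more correlated with it than every non-parent. They list as open problems the optimal dependence on the remaining parameters and the case of unknown or coordinate-dependent decay rates.

Our goal is to find the optimal observation time for the model of [11], jointly in the number of processes, the in-degree, the edge strength and the error probability.

### 1.1 Summary of Results and Organization

Our main result, Theorem 1, gives matching upper and lower bounds in these four parameters. The upper bound covers the networks of [16] at every subcritical coupling level, and it allows any number of unknown modes. The lower bound shows that the familiar rate $\epsilon^{-2}\log m$ cannot be achieved: an extra factor $k$ is necessary. Without a sparsity assumption, the optimal time is of order $\epsilon^{-3}\log m$. Theorem 2 and Corollary 1 extend the upper bound to general exciting functions. Proposition 1 is a quantitative form of the equivalence in [11].

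The proof rests on two observations that, to our knowledge, are new. First, stationarity and the bounds on the rates already imply a null space property, provided each process is weighted by its mean rate. Second, any parent missed by a sparse regression can be found by propagating the regression output backwards through the estimated network.

The other tools are borrowed. We use the martingale representation of [2], the cluster representation of [14], and a Laplace transform recursion for clusters as in [12]. Our first step is a Dantzig selector [6], analyzed along the lines of [4, 7]. Screening followed by refitting is a standard scheme [20], which [16] combines with clipping for Hawkes processes. Our last step uses the predictable weights of online debiasing [8, 9]. For Gaussian graphical models, positivity was used to avoid condition numbers in [15].

Section 2 introduces the model. Section 3 compares directed information with the size of an exciting function. Section 4 contains the main theorems and the algorithm. Section 5 discusses what remains open, and Section 6 contains the proofs.

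## 2 Preliminary Definitions

We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|_q$ for the $L^q$ norm, with $\|\cdot\|_\infty$ the supremum norm. Inequalities between vectors are entrywise. A *filter* is a row $f=(f_1,\dots,f_m)$ of bounded integrable real functions that vanish on $(-\infty,0]$. We use the norms

$$\|f\|=\sum_j\|f_j\|_2,\qquad \|f\|_*=\max_j\|f_j\|_2,\qquad \|f\|_\circ=\sum_j\max\{\|f_j\|_1,\|f_j\|_\infty\}.$$

Note that $\|f\|\le\|f\|_\circ$. For $S\subseteq[m]$, the filter $f_S$ agrees with $f$ on $S$ and is zero elsewhere. For a matrix $\Gamma=(\gamma_{l,j})$ of functions, we set $(f*\Gamma)_j=\sum_lf_l*\gamma_{l,j}$.

### 2.1 Multivariate Hawkes Processes

Let $N=(N_1,\dots,N_m)$ be a stationary point process on $\mathbb R$, with natural filtration $(\mathcal F^t)$ and intensities

$$\lambda_i(t)=v_i+\sum_{j}\int_{(-\infty,t)}\gamma_{i,j}(t-s)\,dN_j(s),\qquad \gamma_{i,j}\ge0 .$$

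The *excitation matrix* is $\Gamma=(\gamma_{i,j})$, and $\gamma_i$ denotes its $i$th row. Put $\overline\Gamma=(\|\gamma_{i,j}\|_1)$, $\Lambda_i=\mathbb E\lambda_i(0)$ and $dM_i=dN_i-\lambda_i\,dt$. We observe $N$ on $[0,T]$ only.

**Assumption 1.** The spectral radius of $\overline\Gamma$ is less than one. For a given $B\ge2$ and all $i$,

$$v_i\ge 1/B,\qquad \Lambda_i\le B,\qquad \sum_j\|\gamma_{i,j}\|_\infty\le B .$$

Throughout, $C$ denotes a positive constant that depends only on $B$ and may change from line to line. Set $\alpha=B^{-2}$. Since $\Lambda=v+\overline\Gamma\Lambda$, we have $1/B\le\Lambda_i\le B$ and

$$\overline\Gamma\Lambda\le(1-\alpha)\Lambda. \tag{1}$$

It follows that $\sum_j\|\gamma_{i,j}\|_1\le B^2$, $\|\gamma_i\|\le B^2$ and $\|\gamma_i\|_\circ\le2B^2$. The row sums of $\overline\Gamma$ may exceed one, and its column sums may be of order $m$.

By [14], $N$ is the superposition of a Poisson process of finite *clusters*. Roots of type $j$ arrive at rate $v_j$. Each point of type $j$ at time $s$ independently produces children of type $l$ according to a Poisson process of intensity $\gamma_{l,j}(\cdot-s)$. We write $\nu$ for the intensity measure of the process of clusters.

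For filters $f,f'$, define

$$X_f(t)=\sum_j\int f_j(t-s)\,dN_j(s),\qquad Q(f,f')=\operatorname{Cov}(X_f(0),X_{f'}(0)),\qquad Q(f)=Q(f,f).$$

Thus $\lambda_i=v_i+X_{\gamma_i}$. When $f$ is random, $Q(f)$ means this deterministic quadratic form evaluated at $f$.

### 2.2 Causal Structure

For $j\ne i$, let $\lambda_i^{-j}$ be the conditional expectation of $\lambda_i(0)$ given the events before time $0$ of all processes other than $N_j$. We use the intensity form of the causally conditioned directed information rate, also called the transfer entropy rate [18]:

$$\mathcal I_{j\to i}=\mathbb E\Big[\lambda_i(0)\log\frac{\lambda_i(0)}{\lambda_i^{-j}}\Big].$$

The DIG has an arrow from $j$ to $i$ when $\mathcal I_{j\to i}>0$. The *parent set* of $i$ is $S_i=\{j:\|\gamma_{i,j}\|_2>0\}$, which may contain $i$.

**Assumption 2.** For a given integer $k\ge1$ and a given $\epsilon\in(0,1/2]$, we have $|S_i|\le k$ for all $i$, and $\|\gamma_{i,j}\|_2\ge\epsilon$ for all $j\in S_i$.

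Since $\|\gamma_i\|\le B^2$, the second condition alone gives $|S_i|\le B^2/\epsilon$.

## 3 Two Measures of Causal Strength for Multivariate Hawkes Processes

The equivalence in [11] says that the directed information from $j$ to $i$ vanishes exactly when $\gamma_{i,j}$ does. The next result compares their sizes, and explains why we measure edges in $L^2$. Let $o_j=\sum_l\|\gamma_{l,j}\|_1$ be the mean number of children of an event of type $j$.

**Proposition 1.** *Under Assumption 1, for all $j\neq i$,*

$$\frac{3e^{-o_j}}{8B^2}\,\|\gamma_{i,j}\|_2^2\;\le\;\mathcal I_{j\to i}\;\le\;C\,\|\gamma_{i,j}\|_2^2 .$$

**Proof:** Section 6.1. $\square$

In particular, the parents of $i$ in the DIG are $S_i\setminus\{i\}$. Moreover, a lower bound on the information rate of an arrow gives a lower bound on its $L^2$ strength that does not depend on $m$.

## 4 Learning the Excitation Matrix

We work with a quantitative version of the exponential class of [11].

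**Definition 1.** The class $\mathcal Exp(m,k,\epsilon,B)$ consists of the networks that satisfy Assumptions 1 and 2 and have

$$\Gamma(t)=\sum_{d=1}^DA_de^{-\beta_dt}\quad(t>0),\qquad \beta_d\in[1/B,B],\qquad \max_i\sum_{j,d}|(A_d)_{i,j}|\le B .$$

The number $D$ is arbitrary, and the matrices $A_d$ may have negative entries. The learner knows only $k$, $\epsilon$ and $B$.

**Theorem 1.** *Let $\delta\in(0,1/2]$.*

*(a) For every network in $\mathcal Exp(m,k,\epsilon,B)$, Algorithm 1 below, run with the inputs specified in Section 6.5, recovers all parent sets with probability at least $1-\delta$ whenever*

$$T\ge C\,\frac{\min\{k,1/\epsilon\}}{\epsilon^2}\,\log\frac m{\epsilon\delta}.$$

*(b) Let $B\ge8$, $2\le k\le1/\epsilon$ and $m\ge k+1$. If any estimator recovers the DIG of every network in $\mathcal Exp(m,k,\epsilon,B)$ with probability at least $1-\delta$, then*

$$T\ge\frac{k-1}{16\,\epsilon^2}\,\log\frac{\lfloor m/(k+1)\rfloor}{4\delta}.$$

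*(c) For $B\ge8$, $k\ge2$, $m\ge\epsilon^{-2}$ and $\delta\le1/12$, the minimax observation time is therefore*

$$\Theta\Big(\frac{\min\{k,1/\epsilon\}}{\epsilon^2}\,\log\frac m\delta\Big),$$

*with constants depending only on $B$.*

**Proof:** Section 6.5. $\square$

The following example shows where the factor $k$ comes from.

**Example 1.** Let $n=k-1\ge1$. A *hub* $N_0$ is a Poisson process of rate one. Each of $n$ *relays* $N_1,\dots,N_n$ has baseline rate one and is excited by the hub through $e^{-t}$. A *target* has one of the two intensities

$$\lambda(t)=1+6\epsilon\sum_{l=1}^n\int_{s<t}e^{-2(t-s)}dN_l(s),\qquad \lambda'(t)=\lambda(t)-\frac{4\epsilon}n\sum_{l=1}^n\int_{s<t}e^{-2(t-s)}dM_l(s).$$

Expanding $dM_l$ shows that $\lambda'$ is also a Hawkes intensity. Its baseline rate is $1+2\epsilon$, each relay excites it through $(6-4/n)\epsilon e^{-2t}$, and the hub excites it through $4\epsilon(e^{-t}-e^{-2t})$. The last function has $L^2$ norm $4\epsilon/\sqrt{12}>\epsilon$. However, the relays have mean rate $2$ and orthogonal martingales, so

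$$\mathbb E(\lambda'(t)-\lambda(t))^2=\frac{16\epsilon^2}{n^2}\cdot n\cdot2\cdot\frac14=\frac{8\epsilon^2}{n}. \tag{2}$$

The relays together imitate the hub so well that the extra arrow is almost invisible.

The example shows that the restricted eigenvalues of $Q$ can be of order $1/k$. The next lemma is our substitute for an eigenvalue condition. Put

$$\|f\|_{\Lambda,q}=\sum_j\Lambda_j\|f_j\|_q,\qquad\|f\|_\Lambda=\|f\|_{\Lambda,2},\qquad \Psi f=\sum_{n\ge0}f*\Gamma^{*n}.$$

**Lemma 1.** *Let Assumption 1 hold and let $f$ be a filter.*

*(a) The filter $g=\Psi f$ is the unique solution of $g=f+g*\Gamma$. It satisfies $\|g\|_{\Lambda,q}\le\alpha^{-1}\|f\|_{\Lambda,q}$ for $q=1,2,\infty$, and*

$$X_f(t)-\mathbb EX_f(t)=\sum_j\int g_j(t-s)\,dM_j(s),\qquad Q(f)=\sum_j\Lambda_j\|g_j\|_2^2\le C\|f\|^2 .$$

*(b) For every $S\subseteq[m]$,*

$$\frac\alpha2\|f\|_\Lambda\le2\sqrt{B\,|S|\,Q(f)}+\|f_{S^c}\|_\Lambda-\|f_S\|_\Lambda .$$

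**Proof:** Section 6.2. $\square$

### 4.1 Estimation and Algorithm

We do not estimate the exciting modes. Instead we fix a *dictionary of size* $p\ge2$. This is an orthonormal family $\phi_1,\dots,\phi_p$ in $L^2$, vanishing outside $(0,p]$, with $\|\phi_n\|_\infty\le p$. Note that $\|\phi_n\|_1\le\sqrt p$. Let $V$ be its span. We identify a filter in $V^m$ with its coefficient vector in $\mathbb R^{mp}$.

Let $X(t)\in\mathbb R^{mp}$ have coordinates $\int\phi_n(t-s)\,dN_j(s)$, so that $X_f=f^\top X$ for $f\in V^m$. For constants $c_1,C_1,C_2$ depending only on $B$, set

$$\sigma=c_1\epsilon/\sqrt k,\qquad R=C_2\log(kp).$$

Let $Z(t)$ be $X(t)$ with each coordinate clipped to $[-pR,pR]$.

Split $(p,T]$ into three consecutive windows $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of length $\tau=(T-p)/3$. Write $\langle\cdot\rangle_s$ for the time average over $\mathcal T_s$. The algorithm uses the statistics

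$$\widehat\Lambda_j=\frac{N_j(\mathcal T_1)}\tau,\qquad \widehat G^{(s)}=\big\langle(Z-\langle Z\rangle_s)X^\top\big\rangle_s,\qquad \widehat b_i^{(s)}=\frac1\tau\int_{\mathcal T_s}(Z-\langle Z\rangle_s)\,dN_i .$$

**Algorithm 1.**

1. *Regression.* For each $i$, let $\widehat\theta_i$ minimize $\sum_j\widehat\Lambda_j\|f_j\|_2$ over $f\in V^m$, subject to
$$\|\widehat b_i^{(1)}-\widehat G^{(1)}f\|_*\le C_1\sigma,\qquad\sum_j\widehat\Lambda_j\|f_j\|_1\le(1-\alpha/2)\widehat\Lambda_i .$$

2. *Propagation.* Let $W$ be the $m\times m$ matrix with entries $W_{l,j}=\|\widehat\theta_{l,j}\|_1$. For each $i$, let $w_i$ be the row vector with entries $w_{i,j}=\min\{\|\widehat\theta_{i,j}\|_2,\epsilon/2\}$, and set
$$\pi_i=w_i(I-W)^{-1},\qquad U_i=\{j:\pi_{i,j}\ge\epsilon/2\}.$$

3. *Refitting.* For each $i$, restrict all vectors and matrices to the blocks in $U_i$, and let $P$ be the inverse of the restricted $\widehat G^{(1)}$. Starting from $\vartheta=0$, perform the update
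$$\vartheta\leftarrow\vartheta+P\big(\widehat b_i^{(s)}-\widehat G^{(s)}\vartheta\big)$$
for $s=1,3,2$, in this order. Let $\widetilde\gamma_i$ be the result, extended by zero outside $U_i$.

4. *Output.* Return $\widehat S_i=\{j:\|\widetilde\gamma_{i,j}\|_2\ge\epsilon/2\}$ for each $i$.

If a program is infeasible or a matrix to be inverted is singular, the algorithm returns the empty graph. It solves $m$ convex programs in $mp$ variables and inverts $m+1$ matrices. It never enumerates candidate parent sets.

Thresholding our error bound for Step 1 would require $T$ of order $k^2\epsilon^{-2}\log m$. Steps 2 and 3 save a factor $k$. Step 2 produces $O(k)$ candidates that include every parent, even a parent to which Step 1 gave no weight. The order of the windows in Step 3 makes the two main error terms stochastic integrals with predictable coefficients.

**Theorem 2.** *There are positive constants $c_1,C_1,C_2,C_3$, depending only on $B$, with the following property. Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2]$. Suppose that for every $i$ some $\theta_i\in V^m$ vanishes outside $S_i$ and satisfies*

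$$\|\gamma_i-\theta_i\|_\circ\le\sigma. \tag{3}$$

*If*

$$T\ge C_3\Big(\frac k{\epsilon^2}+k^{5/2}p^6\log^4(kp)\Big)\Big(p+\log\frac m\delta\Big), \tag{4}$$

*then with probability at least $1-\delta$ we have $\widehat S_i=S_i$ and $\|\widetilde\gamma_i-\gamma_i\|_*\le\epsilon/4$ for all $i$.*

**Proof:** Section 6.4. $\square$

**Corollary 1.** *Let $\mathcal K$ be a uniformly equicontinuous family of nonnegative functions on $(0,\infty)$, dominated by an integrable function that tends to zero at infinity. There are a dictionary and a constant $C'$, depending only on $\mathcal K,k,\epsilon,B$, with the following property. If Assumptions 1 and 2 hold, all nonzero exciting functions lie in $\mathcal K$, and $T\ge C'\log(m/\delta)$ with $\delta\in(0,1/2]$, then Algorithm 1 recovers all parent sets with probability at least $1-\delta$.*

**Proof:** Section 6.6. $\square$

This includes exciting functions with power-law tails or with delayed onset, which are not covered by [16, 17].

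## 5 Conclusion and Future Work

For high-dimensional stationary Hawkes networks with exponential exciting functions, the optimal time for learning the DIG is of order $\min\{k,1/\epsilon\}\epsilon^{-2}\log(m/\delta)$. It is attained without weak coupling and without knowledge of the modes.

Several questions remain. Our lower bound uses two modes and a hub, so the dependence on $k$ may be smaller for a single mode or for bounded out-degrees. We have not optimized the dependence on $B$ or the second term in (4), and we have not tested the algorithm on data. Finally, the method of [17] allows time-varying parameters and unobserved processes, which our results do not address.

## 6 Technical Proofs

### 6.1 Proof of Proposition 1

Write $\lambda=\lambda_i(0)$ and $\Phi(x,y)=x\log(x/y)-x+y$, so that $\mathcal I_{j\to i}=\mathbb E\Phi(\lambda,\lambda_i^{-j})$. We use the elementary inequalities

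$$\frac{3(x-y)^2}{2(x+2y)}\le\Phi(x,y)\le\frac{(x-y)^2}y\qquad(x,y>0). \tag{5}$$

The first is the inequality used in the usual proof of Pinsker's inequality. If $\bar\lambda=\mathbb E[\lambda\mid\mathcal G]$ and $Y>0$ is $\mathcal G$-measurable, then

$$\mathbb E\Phi(\lambda,Y)=\mathbb E\Phi(\lambda,\bar\lambda)+\mathbb E\Phi(\bar\lambda,Y)\ge\mathbb E\Phi(\lambda,\bar\lambda). \tag{6}$$

For the upper bound, let $f=(\gamma_i)_{\{j\}}$ and $Y=\lambda-X_f(0)+\mathbb EX_f(0)$. Then $Y\ge v_i$, and $Y$ depends only on the past of the processes other than $N_j$. By (5), (6) and Lemma 1(a),

$$\mathcal I_{j\to i}\le BQ(f)\le C\|\gamma_{i,j}\|_2^2.$$

For the lower bound, assume $\|\gamma_{i,j}\|_2>0$. The childless roots of type $j$ form a Poisson process of rate $v_je^{-o_j}$. It is independent of the $\sigma$-algebra $\mathcal G$ generated by all other clusters, and $\lambda_i^{-j}$ is $\mathcal G$-measurable. With $\bar\lambda=\mathbb E[\lambda\mid\mathcal G]$, the variable $\zeta=\lambda-\bar\lambda$ is a compensated Poisson integral independent of $\mathcal G$. Its moments are

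$$\mathbb E\zeta^2=v_je^{-o_j}\|\gamma_{i,j}\|_2^2,\qquad\mathbb E\zeta^3=v_je^{-o_j}\|\gamma_{i,j}\|_3^3\le B\,\mathbb E\zeta^2 .$$

By (6), (5) and the Cauchy–Schwarz inequality,

$$\mathcal I_{j\to i}\ge\frac32\,\mathbb E\frac{\zeta^2}{3\bar\lambda+\zeta}\ge\frac32\,\frac{(\mathbb E\zeta^2)^2}{3\Lambda_i\mathbb E\zeta^2+\mathbb E\zeta^3}\ge\frac{3\,\mathbb E\zeta^2}{8B}.$$

Since $v_j\ge1/B$, the claim follows. $\square$

### 6.2 Proof of Lemma 1

Young's inequality and (1) give

$$\|f*\Gamma\|_{\Lambda,q}\le\sum_l\|f_l\|_q(\overline\Gamma\Lambda)_l\le(1-\alpha)\|f\|_{\Lambda,q}. \tag{7}$$

This proves the existence and uniqueness of $g$ and the norm bounds. By Fubini's theorem,

$$\sum_j\int g_j(t-s)\,dM_j(s)=X_g(t)-X_{g*\Gamma}(t)-\sum_jv_j\int g_j=X_f(t)-\sum_jv_j\int g_j .$$

The left side has mean zero. The martingales $M_j$ are orthogonal, so its variance is $\sum_j\Lambda_j\|g_j\|_2^2$. This is at most $B\|g\|_\Lambda^2\le C\|f\|^2$, which proves (a).

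For (b), restrict the equation $g=f+g*\Gamma$ to $S$ and to $S^c$:

$$\|f_S\|_\Lambda\le\|g_S\|_\Lambda+\|(g*\Gamma)_S\|_\Lambda,\qquad\|g_{S^c}\|_\Lambda\le\|f_{S^c}\|_\Lambda+\|(g*\Gamma)_{S^c}\|_\Lambda .$$

Adding these inequalities and using (7), we obtain

$$\alpha\|g\|_\Lambda\le2\|g_S\|_\Lambda+\|f_{S^c}\|_\Lambda-\|f_S\|_\Lambda .$$

Finally, $\|f\|_\Lambda\le2\|g\|_\Lambda$ by (7), and $\|g_S\|_\Lambda\le\sqrt{B|S|Q(f)}$ by (a) and Cauchy–Schwarz. $\square$

### 6.3 Two Auxiliary Lemmas

We use two published inequalities.

**Wu's inequality [21].** Let $F$ be a functional of a Poisson process with $\sigma$-finite intensity $\nu$, with $\mathbb Ee^{2|F|}<\infty$. Let $D_zF$ be the change in $F$ when a point $z$ is added. Then

$$\operatorname{Ent}(e^F):=\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\mathbb E\Big[e^F\int\big(D_zF\,e^{D_zF}-e^{D_zF}+1\big)\,\nu(dz)\Big].$$

**Bernstein's inequality for martingales [19].** If $h$ is predictable with $|h|\le b$, and $\mathcal T$ is a bounded interval, then for all $x,K>0$,

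$$\mathbb P\Big(\Big|\int_{\mathcal T}h\,dM_i\Big|\ge\sqrt{2Kx}+2bx,\ \int_{\mathcal T}h^2\lambda_i\,dt\le K\Big)\le2e^{-x}. \tag{8}$$

Call $Y$ a *unit process* if $Y\equiv1$, or if $Y=X_f$ for a deterministic filter with $\|f\|_\circ\le1$. Put $c_0=\alpha^4$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) Every unit process satisfies $\mathbb Ee^{c_0|Y(0)|}\le C$.*

*(b) Let $Y_1,Y_2,Y_3$ be unit processes, $R\ge1$ and $0<x\le\tau$. Let $[\cdot]$ denote clipping to $[-R,R]$, and let $\langle\cdot\rangle$ denote the average over an interval $\mathcal T$ of length $\tau$. With probability at least $1-4e^{-x}$,*

$$\big|\langle[Y_1][Y_2]Y_3\rangle-\mathbb E\,Y_1(0)Y_2(0)Y_3(0)\big|\le C\eta,\qquad\eta:=R^2\sqrt{x/\tau}+e^{-c_0R/2}.$$

**Proof.** Let $a_1,\dots,a_m$ be nonnegative integrable functions on $\mathbb R$. For a cluster $z$, let $a(z)$ be the sum of $a_j(s)$ over its points $(j,s)$. We first show that

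$$\sum_j\|a_j\|_\infty\le c_0\quad\Longrightarrow\quad\int(e^{a(z)}-1)\,\nu(dz)\le C\sum_j\|a_j\|_1 . \tag{9}$$

Let $y_j^{(n)}(s)=\log\mathbb Ee^{a(z_n)}$, where $z_n$ consists of the first $n$ generations of a cluster rooted at $(j,s)$. Then $y^{(0)}=0$ and

$$y_j^{(n+1)}(s)=a_j(s)+\sum_l\int\gamma_{l,j}(t-s)\big(e^{y_l^{(n)}(t)}-1\big)\,dt .$$

We claim that $\|y^{(n)}\|_{\Lambda,q}\le\alpha^{-2}\|a\|_{\Lambda,q}$ for $q=1,\infty$. Suppose this holds for $n$. Then $0\le y_l^{(n)}\le B^2\alpha^{-2}c_0=\alpha$, so $e^{y_l^{(n)}}-1\le(1+\alpha)y_l^{(n)}$. As in (7),

$$\|y^{(n+1)}\|_{\Lambda,q}\le\|a\|_{\Lambda,q}+(1-\alpha^2)\|y^{(n)}\|_{\Lambda,q}\le\alpha^{-2}\|a\|_{\Lambda,q},$$

which proves the claim. By monotone convergence, the integral in (9) equals

$$\lim_n\sum_jv_j\int\big(e^{y_j^{(n)}}-1\big)\le2\alpha^{-2}\|a\|_{\Lambda,1}.$$

This proves (9). Part (a) follows from the exponential formula for Poisson processes, with $a_j(s)=c_0|f_j(-s)|$.

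Next, let $\chi:\mathbb R^3\to\mathbb R$ be $1$-Lipschitz for the $\ell_1$ norm, and put $F=\int_{\mathcal T}\chi(Y_1,Y_2,Y_3)\,dt$. Let $f^{(r)}$ be the filter of $Y_r$, taken to be zero if $Y_r\equiv1$. Define

$$a_j(s)=\sum_{r=1}^3\int_{\mathcal T}|f^{(r)}_j(t-s)|\,dt .$$

Then $|D_zF|\le a(z)$, $\sum_j\|a_j\|_\infty\le3$ and $\sum_j\|a_j\|_1\le3\tau$. Also, $|F|$ is at most a deterministic constant plus the sum of $a(z)$ over all clusters. Hence (9) gives $\mathbb Ee^{c_0|F|/3}<\infty$.

Apply Wu's inequality to $uF$ with $|u|\le c_0/6$. We have $ye^y-e^y+1\le y^2e^{|y|}$ for real $y$, and $y^2e^{c_0y/6}\le C(e^{c_0y/3}-1)$ for $y\ge0$. Together with (9), these give

$$\operatorname{Ent}(e^{uF})\le C\tau u^2\,\mathbb Ee^{uF}.$$

Thus the derivative of $u^{-1}\log\mathbb Ee^{uF}$ is at most $C\tau$. Integrating from $0$ yields $\log\mathbb Ee^{u(F-\mathbb EF)}\le C\tau u^2$. Markov's inequality with $u=\pm(c_0/6)\sqrt{x/\tau}$ now gives

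$$\mathbb P\big(|F-\mathbb EF|>C\sqrt{x\tau}\big)\le2e^{-x}. \tag{10}$$

The functions $\chi_1(y)=[y_1][y_2][y_3]$ and $\chi_2(y)=R^2(|y_3|-R)_+$ are $R^2$-Lipschitz, and

$$\big|[y_1][y_2]y_3-\chi_1(y)\big|\le\chi_2(y).$$

By (a) and Cauchy–Schwarz, both $\mathbb E\chi_2(Y)$ and $|\mathbb E\chi_1(Y)-\mathbb EY_1Y_2Y_3|$ are at most $Ce^{-c_0R/2}$. Applying (10) to $\chi_1/R^2$ and $\chi_2/R^2$ proves (b). $\square$

**Lemma 3.** *Under Assumption 1, for every filter $f$ and every $i$,*

$$\mathbb E\big[(X_f(0)-\mathbb EX_f(0))^2\lambda_i(0)\big]\le C\,Q(f).$$

**Proof.** Let $g=\Psi f$ and $\psi=\Psi\gamma_i$. For $t\le0$, define the martingales

$$Y_t=\sum_l\int_{-\infty}^tg_l(-s)\,dM_l(s),\qquad L_t=\sum_l\int_{-\infty}^t\psi_l(-s)\,dM_l(s).$$

By Lemma 1(a), the expectation in the statement equals $\Lambda_iQ(f)+\mathbb E[Y_0^2L_0]$. The same lemma gives

$$\mathbb EY_t^2\le Q(f),\qquad\sum_l\|g_l\|_2^2\le BQ(f),\qquad\mathbb EL_t^2\le C,\qquad\mathbb E\lambda_l(t)^2\le C,\qquad\|\psi\|_\circ\le C .$$

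By Lemma 2(a), the intensities and the total variations of $Y$ and $L$ have finite moments of all orders. We may therefore apply the change of variables formula to $Y^2L$ and compensate the jumps. Different processes have no common jumps, so

$$\mathbb E[Y_0^2L_0]=\sum_l\int_{-\infty}^0\mathbb E\Big[\big(g_l^2L_{s-}+2g_l\psi_lY_{s-}+g_l^2\psi_l\big)\lambda_l(s)\Big]ds,$$

where $g_l$ and $\psi_l$ are evaluated at $-s$. By Cauchy–Schwarz, the right side is at most

$$C\sum_l\|g_l\|_2^2+C\sqrt{Q(f)}\sum_l\|g_l\|_2\|\psi_l\|_2\le CQ(f).\qquad\square$$

### 6.4 Proof of Theorem 2

Set $\kappa=c_1k^{-5/4}$ and $x=8(p+\log(m/\delta))$. In this proof, the constants $C$ and $C_1$ do not depend on $c_1,C_2,C_3$. We choose $c_1\le1$ small in terms of $B$, as required below. We then choose $C_2$, and finally $C_3$, large enough that $R\ge1$ and (4) implies

$$\sqrt{x/\tau}\le\sigma,\qquad p^3\eta\le\kappa, \tag{11}$$

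with $\eta$ as in Lemma 2.

Let $\mu$ and $G$ be the mean and covariance matrix of $X(0)$, so that $Q(f)=f^\top Gf$ on $V^m$. Put

$$r_i=\gamma_i-\theta_i,\qquad\xi_i^{(s)}=\widehat b_i^{(s)}-\widehat G^{(s)}\theta_i .$$

**Empirical moments.** The following are unit processes: the constant $1$, the coordinates of $X/p$, the processes $X_{r_i}/\sigma$, and the processes $X_{\gamma_i}/(2B^2)$. There are at most $3mp$ of them. Let $\Omega_0$ be the event that the bound of Lemma 2(b) holds for every triple of these processes in all three windows. Then

$$\mathbb P(\Omega_0^c)\le12(3mp)^3e^{-x}.$$

The coordinates of $\mu$ are at most $Bp$ in absolute value. The coefficient vector of any $u\in V^m$ has $\ell_1$ norm at most $\sqrt p\,\|u\|$. Expanding in coordinates and using (11), we find that on $\Omega_0$, for all $s,i$ and all $u,f\in V^m$,

$$|\langle\lambda_i\rangle_s-\Lambda_i|\le C\kappa,\qquad|u^\top(\langle Z\rangle_s-\mu)|\le C\kappa\|u\|, \tag{12}$$

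$$|u^\top(\widehat G^{(s)}-G)f|\le C\kappa\|u\|\|f\|, \tag{13}$$

$$\big|u^\top\langle(Z-\langle Z\rangle_s)X_{r_i}\rangle_s-Q(u,r_i)\big|\le C\kappa\sigma\|u\|, \tag{14}$$

$$\big\langle(u^\top(Z-\mu))^2\lambda_i\big\rangle_s\le CQ(u)+C\kappa\|u\|^2 . \tag{15}$$

The last bound also uses Lemma 3.

**The noise.** Let $u$ be a random element of $V^m$ that is measurable at the left endpoint of $\mathcal T_s$. We claim that on $\Omega_0$, outside an event of probability at most $4e^{-x}$,

$$|u^\top\xi_i^{(s)}|\le C\sigma\Big(\sqrt{Q(u)}+\|u\|/\sqrt k\Big). \tag{16}$$

After normalizing $u$, we may assume that $Q(u)\le1$ and $\|u\|\le\sqrt k$, and it suffices to prove the bound $C\sigma$. Since $\lambda_i=v_i+X^\top\theta_i+X_{r_i}$,

$$u^\top\xi_i^{(s)}=\frac1\tau\int_{\mathcal T_s}u^\top(Z-\mu)\,dM_i-u^\top(\langle Z\rangle_s-\mu)\frac{M_i(\mathcal T_s)}\tau+u^\top\langle(Z-\langle Z\rangle_s)X_{r_i}\rangle_s .$$

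In the first term, the integrand is predictable and bounded by $Cp^{3/2}R\sqrt k$. By (15), we can apply (8) with $K=C\tau$. Using (11), this term is at most

$$C\sqrt{x/\tau}\,\Big(1+p^{3/2}R\sqrt k\sqrt{x/\tau}\Big)\le C\sigma$$

in absolute value. Next, (8) with $h=1$ and (12) give $|M_i(\mathcal T_s)|\le C\sigma\tau$. Hence the second term is at most $C\kappa\sqrt k\,\sigma\le C\sigma$. The third term is at most $C\sigma$ by (14), because $|Q(u,r_i)|\le\sqrt{Q(r_i)}\le C\sigma$. This proves (16).

Fix a $1/2$-net of the unit sphere of $V$ with at most $5^p$ points. A *test vector* is an element of $V^m$ that has a net point in one block and zeros elsewhere. For each $i$ and each test vector $e$, we use (16) three times: with $u=e$ in window $1$, and with the vectors $u_2,u_3$ defined in Step 3 in windows $2,3$. We also use the bound on $M_j(\mathcal T_1)$ for every $j$. The total failure probability is at most

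$$\big(12(3mp)^3+12m^25^p+2m\big)e^{-x}\le\delta .$$

From now on, assume that none of these failures occurs. For a suitable $C_1$, which we now fix, we have

$$\|\xi_i^{(1)}\|_*\le C_1\sigma,\qquad|\widehat\Lambda_j/\Lambda_j-1|\le Cc_1\le\alpha/4\qquad\text{for all }i,j. \tag{17}$$

**Step 1: the regression error.** By (17), $\theta_i$ satisfies the first constraint of the program. By (1), (3) and (17),

$$\sum_j\widehat\Lambda_j\|\theta_{i,j}\|_1\le(1+Cc_1)\big((1-\alpha)\Lambda_i+B\sigma\big)\le(1-\alpha/2)\widehat\Lambda_i$$

for small $c_1$. Thus $\theta_i$ is feasible.

Let $f=\widehat\theta_i-\theta_i$ and $S=S_i$. Minimality of $\widehat\theta_i$ gives

$$\sum_{j\notin S}\widehat\Lambda_j\|f_j\|_2\le\sum_{j\in S}\widehat\Lambda_j\|f_j\|_2 .$$

By (17), this implies $\|f_{S^c}\|_\Lambda-\|f_S\|_\Lambda\le\frac\alpha4\|f\|_\Lambda$. Lemma 1(b) then yields $\|f\|^2\le CkQ(f)$.

Since both $\widehat\theta_i$ and $\theta_i$ are feasible, $\|\widehat G^{(1)}f\|_*\le2C_1\sigma$. By (13),

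$$Q(f)\le2C_1\sigma\|f\|+C\kappa\|f\|^2\le C\sigma\sqrt{kQ(f)}+Ck\kappa\,Q(f).$$

For small $c_1$ we have $Ck\kappa\le1/2$. Therefore, for every $i$,

$$Q(\widehat\theta_i-\theta_i)\le Ck\sigma^2,\qquad\|\widehat\theta_i-\theta_i\|\le Ck\sigma. \tag{18}$$

**Step 2: the candidate sets.** We prove that

$$S_i\subseteq U_i,\qquad|U_i|\le Ck. \tag{19}$$

Let $\widehat\Gamma$ be the matrix with rows $\widehat\theta_l$. Let $F=\widehat\Gamma-\Gamma$, and let $\Delta$ be the matrix with rows $\Psi F_l$. By (18), (3) and Lemma 1(a), $Q(F_l)\le Ck\sigma^2$. The formula for $Q$ in that lemma then gives

$$\|\Delta_{l,j}\|_2\le C\sqrt k\,\sigma=Cc_1\epsilon\qquad\text{for all }l,j. \tag{20}$$

The second constraint of the programs says that $W\widehat\Lambda\le(1-\alpha/2)\widehat\Lambda$. Hence $(I-W)^{-1}=\sum_{n\ge0}W^n$. As in (7), convolution with $\widehat\Gamma$ contracts the $\widehat\Lambda$-weighted norms by the factor $1-\alpha/2$.

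Fix $i$ and put $h=\sum_{n\ge0}F_i*\widehat\Gamma^{*n}$. Since $\sum_j\|F_{i,j}\|_1\le C$, we have $\sum_l\|h_l\|_1\le C$. Moreover,

$$h=F_i+h*\widehat\Gamma=(F_i+h*F)+h*\Gamma. \tag{21}$$

Uniqueness in Lemma 1(a) gives $h=\Psi(F_i+h*F)=\Delta_i+h*\Delta$. By (20) and Young's inequality, for small $c_1$,

$$z_j:=\|h_j\|_2\le Cc_1\epsilon\le\epsilon/2\qquad\text{for all }j.$$

Now define $y_j=\min\{\|\gamma_{i,j}+h_j\|_2,\ \epsilon/2\}$. If $j\notin S_i$, then $y_j=z_j$. If $j\in S_i$, then Assumption 2 gives $y_j=\epsilon/2\ge z_j$. Thus $z\le y$, as row vectors.

The first equality in (21) reads $\gamma_i+h=\widehat\theta_i+h*\widehat\Gamma$. Consequently,

$$y_j\le\min\{\|\widehat\theta_{i,j}\|_2+(zW)_j,\ \epsilon/2\}\le w_{i,j}+(yW)_j .$$

Iterating this inequality gives $y\le w_i(I-W)^{-1}=\pi_i$. Since $y_j=\epsilon/2$ on $S_i$, we conclude that $S_i\subseteq U_i$.

For the size bound, recall that $\theta_i$ vanishes outside $S_i$. By (18),

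$$\sum_jw_{i,j}\le k\epsilon/2+Ck\sigma\le Ck\epsilon .$$

Since $\pi_i\widehat\Lambda\le(2/\alpha)w_i\widehat\Lambda$, it follows that $\sum_j\pi_{i,j}\le Ck\epsilon$. Hence $|U_i|\le Ck$, which proves (19).

**Step 3: the refitting error.** Fix $i$. If $U_i$ is empty, then $\widetilde\gamma_i=\gamma_i=0$. Otherwise, restrict all vectors and matrices, including $G$, to the blocks in $U_i$. Lemma 1(b) with $S=U_i$ gives

$$\|f\|^2\le CkQ(f)\qquad\text{for all }f\text{ supported on }U_i. \tag{22}$$

The Euclidean norm of $f$ is at most $\|f\|$. Thus $G$ is invertible and $\|G^{-1/2}\|_{\rm op}\le C\sqrt k$.

Write $\widehat G^{(s)}=G^{1/2}(I+E_s)G^{1/2}$. By (13) and (22), for small $c_1$,

$$\|E_s\|_{\rm op}\le Ck\kappa\le\tfrac14k^{-1/4}.$$

In particular, $P$ exists. With $J_s=I-P\widehat G^{(s)}$, we have

$$P=G^{-1/2}\big[(I+E_1)^{-1}\big]G^{-1/2},\qquad J_s=G^{-1/2}\big[(I+E_1)^{-1}(E_1-E_s)\big]G^{1/2}. \tag{23}$$

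The two bracketed matrices have operator norms at most $2$ and $k^{-1/4}$, respectively.

Because $S_i\subseteq U_i$, the update in window $s$ replaces the error $\vartheta-\theta_i$ by $J_s(\vartheta-\theta_i)+P\xi_i^{(s)}$. Since $J_1=0$, the order $1,3,2$ gives

$$\widetilde\gamma_i-\theta_i=P\xi_i^{(2)}+J_2P\xi_i^{(3)}+J_2J_3P\xi_i^{(1)} .$$

For a test vector $e$ supported on $U_i$, put

$$u_2=P^\top e,\qquad u_3=(J_2P)^\top e,\qquad u_1=(J_2J_3P)^\top e .$$

Then $e^\top(\widetilde\gamma_i-\theta_i)=\sum_{s}u_s^\top\xi_i^{(s)}$. Extend these vectors by zero outside $U_i$. To define them on the whole probability space, set them to zero when $P$ is undefined or $e$ is not supported on $U_i$.

The set $U_i$ and the matrix $P$ are determined at the end of window $1$, and $J_2$ is determined at the end of window $2$. Thus $u_2$ and $u_3$ are measurable at the left endpoints of windows $2$ and $3$, as (16) requires.

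By (23),

$$\sqrt{Q(u_2)}\le C\sqrt k,\qquad\sqrt{Q(u_3)}\le Ck^{1/4},\qquad\sqrt{Q(u_1)}\le C .$$

For $s=2,3$, inequalities (16) and (22) give $|u_s^\top\xi_i^{(s)}|\le C\sqrt k\,\sigma$. For $s=1$, inequalities (17) and (22) give

$$|u_1^\top\xi_i^{(1)}|\le\|u_1\|\,\|\xi_i^{(1)}\|_*\le C\sqrt k\,\sigma .$$

Taking the maximum over test vectors and using (3), we obtain

$$\|\widetilde\gamma_i-\gamma_i\|_*\le C\sqrt k\,\sigma=Cc_1\epsilon\le\epsilon/4$$

for small $c_1$. By Assumption 2, thresholding at $\epsilon/2$ returns exactly $S_i$. $\square$

### 6.5 Proof of Theorem 1

**(a)** Replace $k$ by $\min\{k,\lfloor B^2/\epsilon\rfloor\}$, which does not change the class. For an integer $p\ge e^2B$, put $H=p/(e^2B)\in[1,p]$. As the dictionary, take the orthonormal Legendre polynomials of degree less than $p$ on $(0,H]$. They are bounded by $\sqrt{(2p-1)/H}\le p$.

For $\beta\in[1/B,B]$, let $q_\beta$ be the Taylor polynomial of $e^{-\beta t}$ at zero of degree $p-1$, restricted to $(0,H]$. On that interval,

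$$|e^{-\beta t}-q_\beta(t)|\le(BH)^p/p!\le(eBH/p)^p=e^{-p}.$$

Set $\theta_{i,j}=\sum_d(A_d)_{i,j}q_{\beta_d}$ for $j\in S_i$, and $\theta_{i,j}=0$ otherwise. Including the tail beyond $H$, we get

$$\|\gamma_i-\theta_i\|_\circ\le B\big(pe^{-p}+Be^{-H/B}\big).$$

Since $\sigma\ge c_1\epsilon^{3/2}/B$, condition (3) holds with $p=\lceil C\log(1/\epsilon)\rceil$. For this choice,

$$k^{5/2}p^6\log^4(kp)\le Ck\,\epsilon^{-3/2}\log^{10}(1/\epsilon)\le Ck/\epsilon^2 .$$

Also $p+\log(m/\delta)\le C\log(m/(\epsilon\delta))$. The claim follows from Theorem 2.

**(b)** Take $L=\lfloor m/(k+1)\rfloor$ independent copies of Example 1. Let any remaining processes be isolated Poisson processes of rate one. In network $0$, every target has intensity $\lambda$. In network $r\in[L]$, the target of copy $r$ has intensity $\lambda'$ instead. These $L+1$ networks have distinct DIGs.

All of them belong to $\mathcal Exp(m,k,\epsilon,8)$:

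- The graphs are acyclic, so $\overline\Gamma$ has spectral radius zero. All in-degrees are at most $k$.
- Baseline rates are at least $1$. Mean rates are $1$, $2$ or $1+6(k-1)\epsilon\le7$.
- The modes are $1$ and $2$. The absolute coefficients in each row sum to at most $\max\{1,6k\epsilon\}\le6$.
- The nonzero exciting functions have $L^2$ norms $1/\sqrt2$, $3\epsilon$, $(3-2/(k-1))\epsilon$ or $4\epsilon/\sqrt{12}$. Each is at least $\epsilon$.

Let $\mathbb P_r$ be the law of the observations in network $r$. Revealing the entire trajectories of all non-target processes can only increase Kullback–Leibler divergences. These trajectories have the same law in every network, and given them, the targets are independent Poisson processes. By (5), (2) and $\lambda\ge1$,

$$\mathrm{KL}(\mathbb P_r\|\mathbb P_0)\le T\,\mathbb E\,\Phi(\lambda'(0),\lambda(0))\le\frac{8T\epsilon^2}{k-1}.$$

Let $O_r$ be the event that the estimator returns the DIG of network $r$. Then $\sum_{r\ge1}\mathbb P_0(O_r)\le\delta$, so $\mathbb P_0(O_r)\le\delta/L$ for some $r\ge1$. On the other hand, $\mathbb P_r(O_r)\ge1/2$. The data processing inequality gives

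$$\mathrm{KL}(\mathbb P_r\|\mathbb P_0)\ge\mathbb P_r(O_r)\log\frac1{\mathbb P_0(O_r)}-\log2\ge\frac12\log\frac L{4\delta}.$$

Combining the last two displays proves (b).

**(c)** The class grows with $k$, so we may apply (b) with $k'=\min\{k,\lfloor1/\epsilon\rfloor\}\ge2$. Since $m\ge\epsilon^{-2}\ge4$, we have $k'+1\le\frac32\sqrt m$, and hence $\lfloor m/(k'+1)\rfloor\ge\sqrt m/3$. For $\delta\le1/12$, both $\log(\sqrt m/(12\delta))$ and $\log(m/(\epsilon\delta))$ are within absolute constant factors of $\log(m/\delta)$. Thus (a) and (b) match. $\square$

### 6.6 Proof of Corollary 1

Choose $H\ge1$ so that every function in $\mathcal K$ has $L^1$ and supremum norms at most $\sigma/(2k)$ on $(H,\infty)$. Divide $(0,H]$ into $p\ge\max\{2,H\}$ equal intervals. Their normalized indicator functions form a dictionary.

By uniform equicontinuity, for $p$ large enough, every function in $\mathcal K$ is uniformly within $\sigma/(2kH)$ of an element of $V$ on $(0,H]$. Summing over at most $k$ parents gives (3). The resulting $p$ depends only on $\mathcal K,k,\epsilon,B$, so Theorem 2 gives the claim. $\square$
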